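# Sharp Last-Iterate Rates for Davis–Yin Inner Solvers: The Price of Non-Unique Lower-Level Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty methods for bilevel optimization can handle a lower level with two non-smooth terms by Davis–Yin splitting. The available $O(1/T)$ guarantee concerns an average of the iterates, which loses the structure that the non-smooth terms create. For the iterates themselves, the known rate is of order $T^{-1/2}$, even under strong convexity. We determine their exact worst-case order when the lower-level objective has quadratic growth. The last iterate has objective gap $\Theta(T^{-1})$ if the minimizer is unique and $\Theta(T^{-3/4})$ if it need not be. A single formula in the diameter of the solution set connects the two rates. The upper bounds are dimension-free, hold throughout the standard stepsize range, and require no dual growth condition. The lower bounds hold in $\mathbb R^6$, already for Douglas–Rachford splitting, and even for the best iterate. For growth of order $q\ge2$, uniqueness changes the exponent exactly when $q<3$.

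## 1 Introduction

Rey, Marques and Chen [1] study bilevel optimization with a lower level (LL) of the form
$$g(x,y)=g_s(x,y)+g_{n,1}(y)+g_{n,2}(y),$$
where $g_s$ is smooth and the other terms are convex and proximable. Their outer loop needs an approximate LL minimizer at each step. When the two non-smooth terms must be treated separately, they compute it by Davis–Yin (DY) splitting [2].

Two parts of their analysis motivate this work. First, their $O(1/T)$ inner guarantee rests on the average of the *shadow iterates*. A single shadow iterate is preferable because it is a proximal output, and so has the sparsity, low rank or piecewise-constant form induced by its regularizer. They make no rate claim for it [1, Remark 3]. Second, they separate strong convexity into quadratic growth and uniqueness of the minimizer. They argue that uniqueness is indispensable for the outer loop and irrelevant to the inner gap estimates [1, Appendix F].

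**This paper.** We ask whether the average can be dropped, and whether the answer depends on uniqueness. Let $\mu$ be the quadratic-growth constant and let $R$ bound the diameter of the LL solution set. With the other constants normalized and $1\le\mu\le\sqrt T$, the worst-case gap of the $T$-th shadow iterate is
$$\Theta\left(\frac{\mu}{T}+\min\left\{\frac{R}{\sqrt T},\ \frac1{T^{3/4}}\right\}\right).\tag{1}$$
With a unique minimizer, the last iterate therefore has the same rate as the average. Without uniqueness, every shadow iterate can be worse than the average by a factor of order $T^{1/4}$, and the worst-case rate deteriorates no further.

### 1.1 Contributions

- **A residual inequality.** We bound the DY fixed-point residual using the distance of the shadow iterates to the primal solution set (Theorem 1). The inequality needs only convexity and a fixed point.
- **Sharp rates.** We prove (1) and its extension to every growth order $q\ge2$ (Theorems 2 and 3). The bounds are tight for the last-iterate gap, the best-iterate gap, the residual and the last-iterate distance.
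- **Consequences for the penalty method.** The method of [1] keeps its stationarity rate when the inner solver returns its last shadow iterate (Corollary 2). Uniqueness determines the inner budget, while the outer analysis holds without it.

### 1.2 Related work

**Rates for splitting.** Davis and Yin [2, 3] prove an ergodic objective rate $O(1/T)$ and a last-iterate rate $o(T^{-1/2})$, whose exponent is sharp for general convex problems. Under strong convexity, their bound on the last squared distance is also $o(T^{-1/2})$. Exact ergodic rates are studied in [4].

Last-iterate $O(1/T)$ bounds for Douglas–Rachford splitting are known when one proximal term is smooth [5], most recently with sharp constants [6]. When the smooth term is $\frac12\|y-p\|^2$ and the stepsize is one, DY reduces to Dykstra's method, for which alternating minimization theory gives an $O(1/T)$ dual rate [7].

Linear and Hölder rates follow from error bounds for the fixed-point operator [8–10]. Those conditions constrain the multipliers as well as the primal variable. Anchoring gives an $O(1/T)$ residual for any nonexpansive map [11], but changes the iteration. We know of no earlier determination of the worst-case rate of unmodified DY under growth of the total primal objective.

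**Tools from earlier work.** Our dissipation estimate is a form of the averagedness inequality of [2]. Fejér monotonicity of the primal–dual pair is known for Douglas–Rachford splitting [12, 13]. Our telescoping of projections adapts the classical argument for Fejér sequences [14, Chapter 5], and Lagrangian merit functions are familiar from non-convex splitting [15].

The planar spiral in our lower bounds comes from [16], and the use of a distance function in place of an indicator comes from [3]. We add a block argument and a drifting spiral, which give the exponent $3/4$ from above and below.

**Value functions without uniqueness.** Smoothness of the value function under Polyak–Łojasiewicz or error-bound conditions appears in [17–19]. Proposition 1 adapts that reasoning to the present model.

### 1.3 Notation

We write $\iota_{\mathcal C}$, $\operatorname{proj}_{\mathcal C}$ and $d_{\mathcal C}$ for the indicator of, projection onto and distance to a closed convex set $\mathcal C$. For a sequence, $\Delta y_t=y_{t+1}-y_t$. The letter $C$ denotes constants depending only on the parameters $\tau$ and $q$ below. The results of Sections 3 and 4 hold in any real Hilbert space.

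## 2 Problem formulation and preliminaries

### 2.1 The inner iteration

Fix $x$ and write $h=g_s(x,\cdot)$, $g_i=g_{n,i}$ and $\phi=h+g_1+g_2$. The DY iteration with stepsize $\beta>0$ is
$$
\begin{aligned}
y_t&=\operatorname{prox}_{\beta g_2}(s_t),\\
u_t&=\operatorname{prox}_{\beta g_1}\big(2y_t-s_t-\beta\nabla h(y_t)\big),\\
s_{t+1}&=s_t+u_t-y_t .
\end{aligned}\tag{2}
$$
The points $y_t$ are the shadow iterates. For $h=0$, this is Douglas–Rachford splitting.

Let $\mathcal S=\arg\min\phi$, and let $R\in[0,\infty]$ bound its diameter. The gap, residual and distance are
$$\Gamma_t=\phi(y_t)-\min\phi,\qquad \omega_t=\|u_t-y_t\|,\qquad \rho_t=d_{\mathcal S}(y_t).$$

### 2.2 Standing assumptions

**AS1.** The functions $g_1,g_2$ are proper, closed and convex. The function $h$ is convex with $L$-Lipschitz gradient, and $\beta L<2$. Iteration (2) has a fixed point $s^*$ with $\|s_0-s^*\|\le D$, where $D>0$.

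Under AS1, $y^*=\operatorname{prox}_{\beta g_2}(s^*)$ belongs to $\mathcal S$. We set $\tau=1-\sqrt{\beta L/2}\in(0,1]$.

**AS2.** The function $g_1$ is $G$-Lipschitz on the open ball of radius $2D$ about $y^*$.

**AS3.** For some $q\ge2$ and $\mu>0$, we have $d_{\mathcal S}(y)^q\le\mu\,(\phi(y)-\min\phi)$ for all $y$.

AS2 plays the same role as the Lipschitz hypothesis in [1, Lemma 3], and $g_2$ may be an indicator. For $q=2$, AS3 is the growth condition of [1, AS 6]. Adding $R=0$ gives [1, AS 8]. Growth is required only of the sum $\phi$.

## 3 A residual inequality

**Theorem 1 (Residual and primal distance).** *Suppose AS1 holds. For $T\ge1$, put $n=\lfloor T/2\rfloor$ and $\bar\rho=\max_{n\le t\le T}\rho_t$. Then*
$$\omega_T\le\frac{\omega_n}{8}+C\left(\frac DT+\frac{\bar\rho}{\sqrt T}+\min\left\{\frac R{\sqrt T},\frac D{T^{3/4}}\right\}\right),\tag{3}$$
*where $C$ depends only on $\tau$.*

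*Proof.* See Appendix A. ∎

The proof first shows that a residual much larger than $D/T$ can persist only if the shadow iterates move at a comparable speed. The residual vector changes little over blocks of about $\sqrt T$ steps, so each block then displaces the shadow by about $\sqrt T\,\omega_T$. Near a solution set of diameter $R$, these displacements are at most of order $R+\bar\rho$.

For a large solution set there is a second constraint. Motion along $\mathcal S$ reduces the squared distance of the multiplier from a fixed optimal multiplier. The squared displacements over about $\sqrt T$ blocks therefore sum to $O(D^2)$, up to terms involving $\bar\rho$. This gives $T^{3/2}\omega_T^2\lesssim D^2$.

**Remark 1 (Monotonicity is insufficient).** Theorem 1 fails for general maximal monotone operators. On $\mathbb C$, take $h=0$, $\beta=1$, $s_0=1$ and $g_1=\iota_{\{0\}}$. Replace $\partial g_2$ by $y\mapsto i\sqrt T\,y$. Then $R=0$ and, for $t\le T$,
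$$\rho_t=\omega_t=T^{-1/2}(1+1/T)^{-(t+1)/2}\in[\tfrac12T^{-1/2},\,T^{-1/2}].$$
This contradicts (3) for large $T$.

## 4 Convergence analysis

**Theorem 2 (Last-iterate rates).** *Suppose AS1–AS3 hold, and set $M=D/\beta+2G$. For every $T\ge1$,*
$$\rho_T^q/\mu\le\Gamma_T\le M\omega_T,\tag{4}$$
*and*
$$\omega_T\le C\left(\frac DT+\frac{(\mu M)^{1/(q-1)}}{T^{q/(2q-2)}}+\min\left\{\frac R{\sqrt T},\frac D{T^{3/4}}\right\}\right).\tag{5}$$
*In particular, quadratic growth gives $\Gamma_T=O(T^{-3/4})$. If the minimizer is also unique, then $\Gamma_T\le CM(D+\mu M)/T$.*

The same argument covers two settings in which both non-smooth terms may be indicators.

**Corollary 1 (Extended-valued terms).** *Suppose AS1 holds.*

*(a) If $h$ is $\sigma$-strongly convex, then*
$$\omega_T\le\frac{CD}{T\sqrt{\beta\sigma}},\qquad \|y_T-y^*\|^2\le\frac{D\omega_T}{\tau\beta\sigma}.$$

*(b) Let $h=0$ and $g_i=\iota_{\mathcal C_i}$. Suppose $d_{\mathcal C_1\cap\mathcal C_2}\le\kappa\,d_{\mathcal C_1}$ on $\mathcal C_2$, with $\kappa\ge1$. Then*
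$$\frac{\rho_T}{\kappa}\le\omega_T\le C\left(\frac{\kappa D}{T}+\min\left\{\frac R{\sqrt T},\frac D{T^{3/4}}\right\}\right).$$

Both results are proved in Appendix B.

## 5 Worst-case instances

Let $\mathcal P(q,\mu,R)$ be the class of finite-dimensional instances satisfying AS1–AS3 with $\beta=1$, $L\le1$, $D=1$, $G=3$ and $\operatorname{diam}\mathcal S\le R$.

**Theorem 3 (Exact worst-case order).** *Let $T\ge1$, $q\ge2$, $1\le\mu\le\sqrt T$ and $R\in[0,\infty]$. For each of the quantities*
$$\Gamma_T,\qquad \min_{0\le t\le T}\Gamma_t,\qquad \omega_T,\qquad \rho_T^q/\mu,$$
*the supremum over $\mathcal P(q,\mu,R)$ equals*
$$\frac{\mu^{1/(q-1)}}{T^{q/(2q-2)}}+\min\left\{\frac R{\sqrt T},\frac1{T^{3/4}}\right\}\tag{6}$$
*up to factors depending only on $q$. The lower bounds are attained in dimension at most six, with $h=0$, $g_1=3d_{\mathcal V}$ for an affine subspace $\mathcal V$, and $g_2=\iota_{\mathcal C}$ for a compact convex set $\mathcal C$.*

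*Proof.* See Appendix C. ∎

At $\mu=\sqrt T$, expression (6) reaches the general convex rate $T^{-1/2}$. For fixed $\mu$, the exponent is $q/(2q-2)$ with uniqueness and $\min\{q/(2q-2),3/4\}$ without it. These differ exactly when $q<3$.

*Table 1: Worst-case gap of the last shadow iterate, with the other constants fixed.*

| LL hypothesis | Order available from [2] | Exact order |
|---|---|---|
| Convexity | $T^{-1/2}$ | $T^{-1/2}$ [3] |
| Quadratic growth | $T^{-1/2}$ | $T^{-3/4}$ |
| Quadratic growth and uniqueness | $T^{-1/2}$ | $T^{-1}$ |
| Strongly convex smooth term | $T^{-1/2}$ | $T^{-1}$ |

**Remark 2 (Stronger hypotheses).** Strong convexity does not improve the order $1/T$. Take $h=y^2/2$, $g_1=3|y|$, $g_2=\iota_{[0,1/(T+1)]}$ and $\beta=s_0=1$. Then $y_t=1/(T+1)$ and $u_t=0$ for all $t\le T$.

Linear growth does not improve the order $T^{-3/4}$ either. With $R=\infty$ and $\varrho=0$, the second instance of Appendix C satisfies $d_{\mathcal S}\le\sqrt2\,d_{\mathcal V}$ on $\mathcal C$ and keeps its gap and residual bounds. Its first $T$ steps are also those of Douglas–Rachford splitting for the sets $\mathcal V$ and $\mathcal C$. The exponent $3/4$ in Corollary 1(b) is therefore sharp.

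**Remark 3 (One instance for all horizons).** Take the instances just described for $T=2^j$, $j\ge1$. Translate each fixed point to zero, scale the $j$-th pair of sets and its starting point by $1/(2j)$, and form the product sets $\mathcal V,\mathcal C$ in $\ell^2$.

Then $\|s_0\|\le1$ and $d_{\mathcal S}\le\min\{1,\sqrt2\,d_{\mathcal V}\}$ on $\mathcal C$, so $3d_{\mathcal V}+\iota_{\mathcal C}$ satisfies AS3 with $\mu=1$. Both proximal steps are projections, and the iteration decouples. Block $j=\lceil\log_2t\rceil$ gives $\Gamma_t\ge c\,t^{-3/4}/\log t$ for every $t\ge2$, with an absolute constant $c>0$.

## 6 Consequences for the penalty method

We now let $x$ range over a closed convex set $\mathcal X$ with nonempty interior. Write $\mathcal S(x)$ for the LL solution set and $v(x)$ for its optimal value. The next statement shows that, contrary to the discussion in [1, Appendix F.4], uniform quadratic growth makes $v$ smooth without uniqueness.

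**Proposition 1 (Value-function smoothness).** *Suppose that, for every $x\in\mathcal X$, the function $g(x,\cdot)$ is closed and convex, attains its minimum, and satisfies AS3 with $q=2$ and a common $\mu$. Suppose $\nabla_xg_s$ is $L_x$-Lipschitz in each argument. Then*
$$\nabla v(x)=\nabla_xg_s(x,y)\qquad\text{for every }y\in\mathcal S(x),$$
*and $\nabla v$ is Lipschitz with constant $L_v=L_x(1+\mu L_x)$.*

*Proof.* See Appendix D. ∎

The method of [1] minimizes $F_\gamma=\bar F_\gamma+r$ over $z=(x,y)$, where
$$\bar F_\gamma=f+\gamma(g_s-v),\qquad r=\gamma(g_{n,1}+g_{n,2})+\iota_{\mathcal X}.$$
Here $f$ and $g_s$ have $L_f$- and $L_g$-Lipschitz gradients. Starting from $z^1\in\operatorname{dom}r$, the method takes proximal-gradient steps of size $\alpha=1/(L_f+\gamma(L_g+L_v))$. It replaces $\nabla v(x^k)$ by $\nabla_xg_s(x^k,\hat y^{k+1})$, where $\hat y^{k+1}$ is the inner output. Stationarity is measured by
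$$\mathbf G_\gamma(z)=\alpha^{-1}\big(z-\operatorname{prox}_{\alpha r}(z-\alpha\nabla\bar F_\gamma(z))\big).$$

**Corollary 2 (Inner solves without averaging).** *Assume the hypotheses of Proposition 1, $\inf F_\gamma>-\infty$, and exact outer proximal steps. As in [1, Corollary 1], assume uniform inner constants: every solve satisfies AS1–AS2 with the same $L,\beta,D,G$. Return $\hat y^{k+1}=y_{T_k}$, where*
$$T_k=k^2\ \text{ if the LL minimizers are unique},\qquad T_k=\lceil k^{8/3}\rceil\ \text{ otherwise}.$$
*Then the inner gaps are $O(k^{-2})$, and $\frac1K\sum_{k=1}^K\|\mathbf G_\gamma(z^k)\|^2=O(1/K)$.*

*Proof.* Theorem 2 gives the gap bound. By Proposition 1 and quadratic growth, the gradient error $e^k$ satisfies
$$\|e^k\|^2\le\gamma^2L_x^2\,d_{\mathcal S(x^k)}(\hat y^{k+1})^2=O(k^{-2}).$$
For a smooth-plus-convex objective and a stepsize at most the inverse smoothness constant, [1, Lemma 2] gives
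$$F_\gamma(z^{k+1})\le F_\gamma(z^k)-\tfrac3{16}\alpha\|\mathbf G_\gamma(z^k)\|^2+\tfrac{19}8\alpha\|e^k\|^2 .$$
Summing over $k$ finishes the proof. ∎

By Theorem 3, no smaller order of $T_k$ guarantees an $O(k^{-2})$ gap for a shadow iterate over the corresponding class of inner problems.

## 7 Concluding remarks

Under quadratic growth, the shadow iterates of Davis–Yin splitting converge at the worst-case rate $1/T$ when the minimizer is unique and $T^{-3/4}$ otherwise. The transition occurs as the diameter of the solution set grows from $T^{-1/2}$ to $T^{-1/4}$.

**Limitations.** We treat unit relaxation and do not optimize numerical constants. The finite-dimensional hard instances depend on $T$, and a fixed instance may eventually converge faster. The lower bounds concern iteration (2), not arbitrary algorithms or the total cost of bilevel optimization.

**Future work.** Our argument uses the norm of a single multiplier to control motion along the solution set. It would be useful to know whether the exponent $3/4$ persists under varying stepsizes and relaxations.

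## A Proof of Theorem 1

**Step 0: normalization.** The fixed-point equations give
$$b^*=s^*-y^*\in\beta\partial g_2(y^*),\qquad c^*=\beta\nabla h(y^*),\qquad a^*=-b^*-c^*\in\beta\partial g_1(y^*).$$
Replace $g_1$ by $y\mapsto\beta g_1(y^*+y)-\beta g_1(y^*)-\langle a^*,y\rangle$. Transform $g_2$ and $h$ in the same way, using $b^*$ and $c^*$. The sequences $s_t-s^*$, $y_t-y^*$ and $u_t-y^*$ obey (2) for the new functions with stepsize one. We keep the old names for all these objects.

The three functions are now nonnegative, and their sum is $\beta$ times the original gap. Hence each of them vanishes on $\mathcal S$, and $0\in\mathcal S$. Define
$$w_t=u_t-y_t,\qquad b_t=s_t-y_t,\qquad c_t=\nabla h(y_t),\qquad a_t=y_t-b_t-c_t-u_t .$$
Then $a_t\in\partial g_1(u_t)$, $b_t\in\partial g_2(y_t)$, and
$$w_t=-(a_t+b_t+c_t),\qquad s_{t+1}=y_t-a_t-c_t.\tag{7}$$
Every $z\in\mathcal S$ is a fixed point, with $y=u=z$ and $a=b=c=0$.

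**Step 1: dissipation.** Apply one iteration to two inputs, and let $\delta$ denote the difference of corresponding quantities. By (7),
$$\langle\delta y,\delta b\rangle+\langle\delta u,\delta a+\delta c\rangle=-\langle\delta s,\delta w\rangle-\|\delta w\|^2 .$$
With $P=\langle\delta y,\delta c\rangle$, it follows that
$$\|\delta s^+\|^2=\|\delta s\|^2-\|\delta w\|^2-2P-2\langle\delta w,\delta c\rangle-2\langle\delta y,\delta b\rangle-2\langle\delta u,\delta a\rangle.$$
Cocoercivity gives $\|\delta c\|^2\le\beta LP\le2P$. Hence
$$2|\langle\delta w,\delta c\rangle|\le(1-\tau)(\|\delta w\|^2+2P).$$
Since $\langle\delta u,\delta a\rangle\ge0$, we obtain
$$\|\delta s^+\|^2\le\|\delta s\|^2-\tau\|\delta w\|^2-2\tau P-2\langle\delta y,\delta b\rangle.\tag{8}$$
All three subtracted terms are nonnegative.

Apply (8) to $s_{t+1}$ and $s_t$. It shows that $\omega_t$ is nonincreasing and that
$$\sum_{t\ge n}\big(\|\Delta w_t\|^2+\|\Delta c_t\|^2\big)\le\frac{\omega_n^2}{\tau}.\tag{9}$$
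Also, $\|\Delta y_t\|\le\omega_t$ by nonexpansiveness of the proximal map.

Applying (8) to $s_t$ and $0$ gives
$$\|s_t\|\le D,\qquad \omega_n\le\frac{D}{\sqrt{\tau(n+1)}}.\tag{10}$$

For $z\in\mathcal S$, put $E_t(z)=\|y_t-z\|^2+\|b_t\|^2$. We have
$$\|s_t-z\|^2=E_t(z)+2\langle y_t-z,b_t\rangle,$$
and the inner product is nonnegative. Thus (8), applied to $s_t$ and $z$, yields
$$E_{t+1}(z)\le\|s_{t+1}-z\|^2\le E_t(z).\tag{11}$$
In particular, $\|y_t\|^2+\|b_t\|^2\le D^2$. The maps $\operatorname{prox}_{g_1}$, $\mathrm{Id}-\operatorname{prox}_{g_1}$ and $\mathrm{Id}-\nabla h$ are nonexpansive and fix zero. Therefore
$$\max\{\|u_t\|,\|a_t\|\}\le\|y_t-c_t\|+\|b_t\|\le\sqrt2D.\tag{12}$$

**Step 2: a persistent residual forces shadow motion.** Define
$$\mathcal L_t=h(y_t)+g_2(y_t)+g_1(u_t)-\langle a_t,w_t\rangle .$$
The subgradient inequalities, tested at zero, give $\mathcal L_t\le-\langle w_t,y_t\rangle$. Nonnegativity of the functions gives $\mathcal L_t\ge-\langle a_t,w_t\rangle$. Thus
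$$-\sqrt2D\omega_t\le\mathcal L_t\le D\omega_t.\tag{13}$$

Testing the subgradient inequalities at the next iterates gives
$$
\begin{aligned}
\mathcal L_{t+1}-\mathcal L_t
&\ge\langle b_t+c_t,\Delta y_t\rangle+\langle a_t,\Delta y_t+\Delta w_t\rangle-\langle a_{t+1},w_{t+1}\rangle+\langle a_t,w_t\rangle\\
&=-\langle w_t,\Delta y_t\rangle-\langle\Delta a_t,w_{t+1}\rangle .
\end{aligned}
$$
The second identity in (7) implies $w_{t+1}=\Delta y_t-\Delta a_t-\Delta c_t$. Eliminating $\Delta a_t$, we find
$$\omega_{t+1}^2\le\mathcal L_{t+1}-\mathcal L_t+2\langle w_t,\Delta y_t\rangle+\langle\Delta w_t,\Delta y_t\rangle-\langle w_{t+1},\Delta c_t\rangle.$$

Let $N=T-n$, so that $T/2\le N\le n+1$. Sum over $n\le t<T$. By (13), the Lagrangian terms contribute at most $(1+\sqrt2)D\omega_n$. By (9), (10) and Cauchy–Schwarz, the last two terms contribute at most
$$\sqrt{2N/\tau}\,\omega_n^2\le\sqrt2D\omega_n/\tau.$$
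Consequently,
$$N\omega_T^2\le\frac{4D\omega_n}{\tau}+2I,\qquad I:=\sum_{t=n}^{T-1}\langle w_t,\Delta y_t\rangle.\tag{14}$$

**Step 3: a bound using the diameter.** Summation by parts gives
$$I=\langle w_{T-1},y_T\rangle-\langle w_n,y_n\rangle-\sum_{t=n+1}^{T-1}\langle\Delta w_{t-1},y_t\rangle.$$
Using (9), we obtain
$$I\le\omega_n\left(2D+\Big(\frac1\tau\sum_{t=n+1}^{T-1}\|y_t\|^2\Big)^{1/2}\right).\tag{15}$$
If $R<\infty$, then $\|y_t\|\le\bar\rho+R$ on this window, because $0\in\mathcal S$. Hence (14) gives
$$\omega_T^2\le C\omega_n\left(\frac DT+\frac{\bar\rho+R}{\sqrt T}\right).\tag{16}$$

**Step 4: a bound independent of the diameter.** Set
$$p=\lceil\sqrt{\tau N}/128\rceil,\qquad J=\lceil N/p\rceil\le129\sqrt{N/\tau},\qquad t_j=\min\{n+jp,T\}.$$
Freezing the residual at the start of each block gives
$$I=\sum_{j=0}^{J-1}\langle w_{t_j},y_{t_{j+1}}-y_{t_j}\rangle+\sum_{j=0}^{J-1}\ \sum_{t_j\le t<t_{j+1}}\langle w_t-w_{t_j},\Delta y_t\rangle .$$
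Each increment $\Delta w_i$ occurs in at most $p-1$ of the differences $w_t-w_{t_j}$. By (9), the double sum is at most
$$(p-1)\sqrt{N/\tau}\,\omega_n^2\le N\omega_n^2/128.$$

For the first sum, let $z_j=\operatorname{proj}_{\mathcal S}(y_{t_j})$. Applying (11) across block $j$ with comparison point $z_j$ gives
$$\|y_{t_{j+1}}-z_j\|^2\le\bar\rho^{\,2}+\|b_{t_j}\|^2-\|b_{t_{j+1}}\|^2 .$$
The multiplier terms telescope even though $z_j$ changes with $j$. The left-hand sides therefore sum to at most $J\bar\rho^{\,2}+D^2$. By the triangle inequality and Cauchy–Schwarz,
$$\sum_{j=0}^{J-1}\|y_{t_{j+1}}-y_{t_j}\|\le J\bar\rho+\sqrt{J(J\bar\rho^{\,2}+D^2)}\le2J\bar\rho+\sqrt J\,D.$$
Substituting these estimates into (14), we get
$$\omega_T^2\le\frac{\omega_n^2}{64}+C\omega_n\left(\frac DT+\frac{\bar\rho}{\sqrt T}+\frac D{T^{3/4}}\right).\tag{17}$$

**Step 5: conclusion.** Together, (16) and (17) give $\omega_T^2\le\omega_n^2/64+\omega_nX$, where $X$ is a constant multiple of the parenthesis in (3). The right-hand side is at most $(\omega_n/8+4X)^2$. This proves (3). ∎

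## B Proofs of Theorem 2 and Corollary 1

We retain the normalization of Appendix A.

**Step 1: the gap.** By definition,
$$\beta\Gamma_t=\mathcal L_t+\big[g_1(y_t)-g_1(u_t)-\langle a_t,y_t-u_t\rangle\big].$$
Both $y_t$ and $u_t$ lie in the ball of AS2, by (11) and (12). The bracket is unchanged when an affine function is added to $g_1$, so it is at most $2\beta G\omega_t$. Now (13) gives $\Gamma_t\le M\omega_t$. Together with AS3, this proves (4).

**Step 2: a recursion.** Suppose $B$ is positive, $tB(t)$ is nondecreasing, $B(1)\ge D$, and
$$\omega_T\le\tfrac14\omega_{\lfloor T/2\rfloor}+C_0B(T)\qquad(T\ge2).\tag{18}$$
Then $\omega_T\le C_1B(T)$ for all $T\ge1$, where $C_1=\max\{4C_0,\tau^{-1/2}\}$. Indeed, (10) covers $T=1$. For $T\ge2$, we have $B(\lfloor T/2\rfloor)\le3B(T)$, so induction gives
$$\omega_T\le(\tfrac34C_1+C_0)B(T)\le C_1B(T).$$

**Step 3: Theorem 2.** By (4) and monotonicity of the residual, $\bar\rho^{\,q}\le\mu M\omega_n$. Young's inequality gives
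$$\frac{C\bar\rho}{\sqrt T}\le\frac{\omega_n}8+C'\frac{(\mu M)^{1/(q-1)}}{T^{q/(2q-2)}}.$$
Thus (3) implies (18), with $B$ equal to the parenthesis in (5). The function $tB(t)$ is nondecreasing because $q\ge2$. This proves (5).

**Step 4: Corollary 1.** In case (a), inequality (8) applied to $s_t$ and $0$ gives
$$2\tau\beta\sigma\|y_t\|^2\le\|s_t\|^2-\|s_{t+1}\|^2\le2D\omega_t .$$
This proves the distance bound. It also gives $\sum_t\|y_t\|^2\le D^2/(2\tau\beta\sigma)$.

By (14) and (15), we then have $\omega_T^2\le C\omega_nB(T)$, where $B(T)=D(1+(\beta\sigma)^{-1/2})/T$. This implies (18). Since $\beta\sigma\le\beta L<2$, the residual bound follows.

In case (b), $y_t\in\mathcal C_2$ and $u_t\in\mathcal C_1$, so $\rho_t\le\kappa\omega_t$. Since also $\rho_t\le D$, we have $\rho_t^2\le\kappa D\omega_t$. Step 3 applies with $q=2$ and $\kappa D$ in place of $\mu M$. ∎

## C Proof of Theorem 3

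The upper bounds follow from Theorem 2, since $M=7$, $\tau\ge1-1/\sqrt2$, and the first term of (6) is at least $1/T$.

For the lower bounds, set
$$\theta=T^{-1/2},\qquad A=(\mu\theta)^{1/(q-1)},\qquad B=\min\{R,T^{-1/4}\},\qquad \ell=\tfrac14\max\{A,B\}.$$
Then $\ell\le1/4$, and (6) equals $\theta(A+B)\le8\theta\ell$. Moreover,
$$(4\ell)^{q-1}\ge\mu\theta.\tag{19}$$
It suffices to construct an instance on which all four quantities are at least a constant multiple of $\theta\ell$.

We take $h=0$, $g_1=3d_{\mathcal V}$ and $g_2=\iota_{\mathcal C}$. Any $s^*\in\mathcal V\cap\mathcal C$ is a fixed point. If $\|s_0-s^*\|\le1$, then (10) and nonexpansiveness of the reflection through $\mathcal C$ give $\|2y_t-s_t-s^*\|\le1$. The map $\operatorname{prox}_{3d_{\mathcal V}}$ equals $\operatorname{proj}_{\mathcal V}$ within distance three of $\mathcal V$. Therefore
$$u_t=\operatorname{proj}_{\mathcal V}(2y_t-s_t),\qquad \Gamma_t=3d_{\mathcal V}(y_t),\qquad \omega_t\ge d_{\mathcal V}(y_t).\tag{20}$$

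**Step 1: a spiral, for $A\ge B$.** In $\mathbb C^2\cong\mathbb R^4$, let
$$\mathcal V=\{(\xi;\theta\xi):\xi\in\mathbb C\},\qquad \mathcal C=\{(\xi;0):|\xi|\le\ell\},\qquad s_0=(\ell;-i\ell).$$
Then $\mathcal S=\{0\}$ and $\|s_0\|<1$. Since $\ell\le A$, every $y=(\xi;0)\in\mathcal C$ satisfies
$$|\xi|^q\le\mu\theta|\xi|\le\sqrt2\,\mu\,d_{\mathcal V}(y).$$
So AS3 holds.

Write $s_t=(\xi_t;\zeta_t)$. While $|\xi_t|\le\ell$, we have $y_t=(\xi_t;0)$, and computing the projection in (20) gives
$$\xi_{t+1}=\xi_t-\theta\zeta_{t+1},\qquad \zeta_{t+1}=\zeta_t+\theta\xi_{t+1}.\tag{21}$$
The solution is $\xi_t=\ell(1-i\theta)^{-t}$, $\zeta_t=-i\xi_t$. For $t\le T$, the radius $\ell_t=|\xi_t|=\ell(1+1/T)^{-t/2}$ satisfies
$$\ell/2\le\ell_t\le\ell,\qquad 0\le\ell_t-\ell_{t+1}\le\ell/(2T).\tag{22}$$
Hence $d_{\mathcal V}(y_t)\ge\theta\ell_t/\sqrt2\ge\theta\ell/3$ for all $t\le T$. Also, $\rho_T\ge\ell/2$. Equations (19) and (20) give all four lower bounds.

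**Step 2: a drifting spiral, for $B>A$.** Now $\ell=B/4\le T^{-1/4}/4$. Write points of $\mathbb R^6$ as $(\xi,\chi;\zeta,\eta)$, with $\xi,\zeta\in\mathbb C$ and $\chi,\eta\in\mathbb R$. Set
$$\nu=\ell/T,\qquad \varepsilon=1/(8T),\qquad \mathcal U=\{\zeta=0,\ \eta=0\}.$$
Define an affine map on $\mathcal U$, and its image, by
$$\Lambda(\xi,\chi;0,0)=(\xi,\chi;\ \theta\xi,\ -\varepsilon-\nu\chi),\qquad \mathcal V=\Lambda(\mathcal U).$$
Since $\theta,\nu\le1$,
$$d_{\mathcal V}(y)\ge\|y-\Lambda y\|/\sqrt2\qquad(y\in\mathcal U).\tag{23}$$

Keep $\xi_t,\zeta_t$ from Step 1. Starting from $\chi_0=0$ and $\eta_0=3/4$, define
$$\chi_{t+1}=\chi_t+\nu\eta_{t+1},\qquad \eta_{t+1}=\eta_t-\varepsilon-\nu\chi_{t+1}.\tag{24}$$
We claim that, for $t\le T$,
$$0\le\chi_t\le\nu t\le\ell,\qquad \tfrac34-\tfrac{t}{4T}\le\eta_t\le\tfrac34.\tag{25}$$
Assume this for some $t<T$. The identity $(1+\nu^2)\eta_{t+1}=\eta_t-\varepsilon-\nu\chi_t$ shows that $\eta_{t+1}\le3/4$. Thus $\chi_{t+1}\le\nu(t+1)$, and
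$$\eta_t-\eta_{t+1}\le\varepsilon+\ell^2/T\le1/(4T).$$
It follows that $\eta_{t+1}\ge1/2$ and $\chi_{t+1}-\chi_t\ge\ell/(2T)$. This proves (25). By (22), both $\chi_t$ and $\ell_t+\chi_t$ are nondecreasing for $t\le T$.

**Step 3: the constraint set and the trajectory.** For $\varrho\ge0$, let
$$\mathcal K_\varrho=\{(\xi,\chi;0,0):\ |\xi|\le\ell,\ \ 0\le\chi\le\chi_T,\ \ |\xi|+\chi\le\ell_T+\chi_T-\varrho\}.$$
Fix $0\le\varrho\le\varrho_*:=\frac12\min\{\ell_T,(\mu\theta\ell_T)^{1/q}\}$, and set
$$\mathcal S'=\Lambda(\mathcal K_\varrho),\qquad \mathcal C=\operatorname{conv}(\mathcal K_0\cup\mathcal S').$$
These sets are compact and convex, and
$$\operatorname{diam}\mathcal S'\le\sqrt2\,\operatorname{diam}\mathcal K_0\le\sqrt{10}\,\ell\le R.$$
Take $s^*=\Lambda(0)\in\mathcal V\cap\mathcal C$ and $s_0=(\ell,0;-i\ell,3/4)$. Then
$$\|s_0-s^*\|^2=2\ell^2+(3/4+\varepsilon)^2\le57/64.$$

We show by induction that, for $t\le T$,
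$$s_t=(\xi_t,\chi_t;\zeta_t,\eta_t),\qquad y_t=(\xi_t,\chi_t;0,0).\tag{26}$$
Suppose the formula for $s_t$ holds. The proposed $y_t$ lies in $\mathcal K_0$ by Step 2. The vector $b_t=s_t-y_t$ is orthogonal to $\mathcal U$. For every $z\in\mathcal S'$, (22) and (25) give
$$\langle b_t,z-y_t\rangle\le\theta\ell^2-\varepsilon/2\le0.$$
So $b_t$ is normal to $\mathcal C$ at $y_t$, which proves $y_t=\operatorname{proj}_{\mathcal C}(s_t)$.

By (20), $u_t=\Lambda(\xi,\chi;0,0)$, where $(\xi,\chi)$ minimizes
$$|\xi-\xi_t|^2+(\chi-\chi_t)^2+|\zeta_t+\theta\xi|^2+(\eta_t-\varepsilon-\nu\chi)^2 .$$
With $s_{t+1}=u_t+b_t$, the optimality conditions are exactly (21) and (24). This proves (26).

**Step 4: growth.** Let $y=(\xi,\chi;0,0)\in\mathcal K_0$ and $e=\|y-\Lambda y\|$. Then
$$\theta|\xi|\le e\le\theta\ell+\varepsilon+\nu\ell<1/2.$$
If $y\in\mathcal K_\varrho$, we have $d_{\mathcal S'}(y)\le e$.

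Otherwise, $|\xi|>\ell_T-\varrho\ge\ell_T/2\ge\varrho$. Reducing the modulus of $\xi$ by $\varrho$ produces a point $y'\in\mathcal K_\varrho$ with $\|y'-\Lambda y'\|\le e$. Hence $d_{\mathcal S'}(y)\le\varrho+e$. In this case,
$$(2\varrho)^q\le\mu\theta\ell_T\le2\mu e,\qquad (2e)^q\le2\mu e.$$
In both cases, (23) gives
$$d_{\mathcal S'}(y)^q\le2\mu e\le3\mu\,d_{\mathcal V}(y).\tag{27}$$

Every point of $\mathcal C$ has the form $\lambda y+(1-\lambda)z$, with $y\in\mathcal K_0$, $z\in\mathcal S'$ and $\lambda\in[0,1]$. Its distance to $\mathcal V$ equals $\lambda d_{\mathcal V}(y)$, and its distance to $\mathcal S'$ is at most $\lambda d_{\mathcal S'}(y)$. Since $\lambda^q\le\lambda$, the outer inequality in (27) holds throughout $\mathcal C$. Thus $\mathcal S=\mathcal S'$ and AS3 holds.

For $\varrho=0$, only the first case occurs. The same argument then gives $d_{\mathcal S}\le\min\{1/2,\sqrt2\,d_{\mathcal V}\}$ on $\mathcal C$, as used in Remarks 2 and 3.

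**Step 5: the lower bounds.** By (22), (23) and (26), we have $d_{\mathcal V}(y_t)\ge\theta\ell/3$ for every $t\le T$. Equation (20) gives $\Gamma_t\ge\theta\ell$ and $\omega_t\ge\theta\ell/3$.

Finally, choose $\varrho=\varrho_*$. The function $|\xi|+\chi$ is $\sqrt2$-Lipschitz, and its value at $y_T$ exceeds its maximum over $\mathcal S$ by at least $\varrho_*$. Hence $\rho_T\ge\varrho_*/\sqrt2$. By (19) and (22), $\rho_T^q\ge c_q\,\mu\theta\ell$ for a constant $c_q>0$ depending only on $q$. ∎

## D Proof of Proposition 1

**Step 1: stability of the solution set.** Take $y\in\mathcal S(x)$ and $y'=\operatorname{proj}_{\mathcal S(x')}(y)$. Quadratic growth at $x'$ and optimality of $y$ at $x$ give
$$
\begin{aligned}
\frac{\|y-y'\|^2}{\mu}
&\le[g_s(x',y)-g_s(x,y)]-[g_s(x',y')-g_s(x,y')]\\
&\le L_x\|y-y'\|\,\|x'-x\|.
\end{aligned}
$$
The last inequality follows by integrating $\nabla_xg_s$ along $[x,x']$. Thus $\|y-y'\|\le\mu L_x\|x'-x\|$.

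**Step 2: differentiability.** Optimality of $y$ and $y'$ implies
$$g_s(x',y')-g_s(x,y')\le v(x')-v(x)\le g_s(x',y)-g_s(x,y).$$
Using Step 1, we obtain, for every $y\in\mathcal S(x)$,
$$\big|v(x')-v(x)-\langle\nabla_xg_s(x,y),x'-x\rangle\big|\le L_x(\tfrac12+\mu L_x)\|x'-x\|^2 .$$
Let $x'$ approach $x$ along segments in $\mathcal X$. The gradients obtained from any two choices of $y$ then have the same inner product with every vector in $\mathcal X-x$. This set spans the upper-level space, so the gradients coincide. Their common value is $\nabla v(x)$.

Finally,
$$\|\nabla v(x')-\nabla v(x)\|\le L_x\big(\|x'-x\|+\|y'-y\|\big)\le L_x(1+\mu L_x)\|x'-x\|.\qquad∎$$
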